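\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sg}[2]{\left\{#1\right\}^{#2}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Small-time stabilization of the unicycle and the slider:
a short proof by a high-gain limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
D'Andr\'ea-Novel, Coron and Perruquetti gave explicit periodic feedback laws
which, for large enough gains, locally stabilize the unicycle and the slider
in small time. We give a short self-contained proof that these laws bring
small states to rest within two periods. For the slider we first correct one
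misprinted exponent. The proof lets a gain tend to infinity and uses
compactness and scaling. It needs no converse Lyapunov theorem, no
desingularization and no separate robustness theorem. It also removes the
differentiability assumption from their homogeneous backstepping theorem and
the lower bound on one of the gains of the slider.
\end{abstract}

\section{Introduction}

The unicycle and the slider are controllable vehicles which no continuous
stationary feedback law can asymptotically stabilize \cite{Brockett}. In
\cite{ACP}, d'Andr\'ea-Novel, Coron and Perruquetti stabilize both of them
locally in small time, by switching periodically between two explicit
stationary laws. Their main result is the theorem on the slider
\cite[Theorem 5.1]{ACP}, which rests on a backstepping theorem for homogeneous
cascades \cite[Theorem 3.2]{ACP}. The proof uses Rosier's converse Lyapunov
theorem, a desingularized Lyapunov function whose derivative is estimated in
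four parts, a second Lyapunov computation with two auxiliary inequalities for
the double integrator, and Rosier's robustness theorem.

We prove these results from three elementary facts.
\begin{itemize}
\item By scaling, it is enough to halve the size of the state in a fixed time.
\item Under a large gain, a scalar state which always moves towards a
continuous target stays close to it. The target is never differentiated.
\item For the double integrator, the feedback laws of \cite{ACP} dissipate the
mechanical energy, whatever the positive gains.
\end{itemize}
Beyond the basic theory of differential equations, only the Arzel\`a--Ascoli
and dominated convergence theorems are used.

The feedback laws are those of \cite{ACP}, and all parameter values allowed
there are covered. Two slips in \cite{ACP} have to be corrected. One exponent
in the slider feedback contradicts the homogeneity used in its proof, and we
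treat both natural corrections (Remark~\ref{rem-exponent}). For the unicycle,
the settling time is two periods instead of one (Remark~\ref{rem-2T}). All
numbers and comments refer to the arXiv text \cite{ACP}; we have not compared
it with the journal version \cite{ACPj}.

Section~\ref{sec-models} presents the models and earlier work.
Section~\ref{sec-small} contains the general results. They are applied to the
unicycle in Section~\ref{sec-unicycle} and to the slider in
Section~\ref{sec-slider}. A standard compactness lemma is proved in the
appendix.

\section{Models and stabilizability properties}\label{sec-models}

\paragraph{The unicycle robot}
With position $(x_1,x_2)$ and heading $x_3$, the equations are
\begin{equation}\label{unicycle}
\dot x_1=u_1C(x_3),\quad \dot x_2=u_1S(x_3),\quad \dot x_3=u_2 .
\end{equation}

\paragraph{The slider}
With position $(x_1,x_3)$ and heading $x_5$, the equations are
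\begin{equation}\label{slider}
\dot x_1=x_2,\quad \dot x_2=u_1C(x_5),\quad \dot x_3=x_4,\quad
\dot x_4=u_1S(x_5),\quad \dot x_5=x_6,\quad \dot x_6=u_2 .
\end{equation}
In both systems, $(C,S)=(\cos,\sin)$ gives the \emph{exact model}, and
$C(s)=1$, $S(s)=s$ gives its \emph{quadratic approximation}. In either case
\begin{equation}\label{CS}
C(0)=1,\qquad S(0)=0,\qquad
\delta^{-1}S(\delta s)\to s \ \text{ as $\delta\to0$, uniformly for bounded $s$.}
\end{equation}

General existence results for stabilizing time-varying feedback laws are due
to Coron \cite{Coron92,Coron95}. The two-phase strategy used below is taken
from \cite{ACP}, where it is traced back to \cite{Coron95} and to the thesis
of Guilleron. For the addition of an integrator by means of Lyapunov
functions, see \cite{CoronPraly,PAC,MorinSamson,APA}. For converse Lyapunov
functions and homogeneous approximations, see \cite{Rosier}.

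The closest earlier work to our method is Levant's. The passage from a
contraction property to finite-time stability by dilations
(Lemma~\ref{lem-half}) appears in \cite{Levant05}. The idea of a recursive
homogeneous design without Lyapunov functions, based on signs and large gains,
appears in \cite{Levant17} for uncertain chains of integrators. The subsystem
of the slider that we must stabilize is not such a chain, since one of its
inner couplings vanishes along a curve. The high-gain limit is a singular
perturbation argument in the spirit of Tikhonov \cite{Tikhonov}. Singularly
perturbed homogeneous systems are studied through input-to-state stability in
\cite{MEFM}. The energy function for the double integrator is classical, and
is used for one feedback law in \cite[Theorem 3.4]{ACP}. What we add is the
short proof of Theorem~\ref{th-cascade}, which handles an arbitrary continuous
homogeneous cascade and its higher order terms in a single limit, and the
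resulting proof for the two vehicles.

\section{Small-time stabilization}\label{sec-small}

Our vector fields are only continuous, so solutions need not be unique. Every
statement concerns \emph{all} maximal solutions, and a bound on $z(t)$ includes
the existence of $z$ up to time $t$. For $a>0$ we write
$\sg{s}{a}:=\operatorname{sign}(s)|s|^a$.

\begin{definition}
Let $F\in C^0(\R^d,\R^d)$ with $F(0)=0$. The origin is \emph{asymptotically
stable} for $\dot z=F(z)$ if it is Lyapunov stable and the solutions starting
in some neighborhood of $0$ tend to $0$ uniformly. It is \emph{small-time
stable} if, for every $\varepsilon>0$, the solutions with $|z(0)|$ small enough
satisfy $|z(t)|<\varepsilon$ for $t\ge0$ and $z(t)=0$ for $t\ge\varepsilon$.
\end{definition}

Given a weight $r\in(0,+\infty)^d$ and $\kappa\in\R$, we put, for $\lambda>0$,
\begin{equation}\label{scaling}
\Lambda_\lambda z:=(\lambda^{r_i}z_i)_i,\qquad
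\rho(z):=\max_i|z_i|^{1/r_i},\qquad
F^\lambda_i(z):=\lambda^{-r_i-\kappa}F_i(\Lambda_\lambda z).
\end{equation}
A function $h$ is \emph{homogeneous of degree} $a$ if
$h\circ\Lambda_\lambda=\lambda^ah$ for all $\lambda$; for instance $\rho$ has
degree $1$. The field $F$ is \emph{homogeneous of degree} $\kappa$ if
$F^\lambda=F$ for all $\lambda$. For any $F$,
\begin{equation}\label{rescale}
z \text{ solves } \dot z=F(z)\iff
w(t):=\Lambda_{1/\lambda}\,z(\lambda^{-\kappa}t) \text{ solves } \dot w=F^\lambda(w).
\end{equation}

\begin{lemma}\label{lem-half}
Let $F\in C^0(\R^d,\R^d)$ with $F(0)=0$. Assume that there are
$\tau,M,\lambda_0>0$ such that, for every $\lambda\in(0,\lambda_0]$, every
solution of $\dot z=F^\lambda(z)$ with $\rho(z(0))\le1$ satisfies
\begin{equation}\label{half}
\rho(z(t))\le M \text{ on } [0,\tau],\qquad \rho(z(\tau))\le 1/2 .
\end{equation}
Then $0$ is asymptotically stable for $\dot z=F(z)$, and small-time stable if
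$\kappa<0$.
\end{lemma}

\begin{proof}
Let $\lambda\le\lambda_0$. By \eqref{rescale}, a solution of $\dot z=F(z)$ with
$\rho(z(0))\le\lambda$ satisfies $\rho\le M\lambda$ during the time
$\tau\lambda^{-\kappa}$, at the end of which $\rho\le\lambda/2$. Repeating this
with the same $\lambda$ gives $\rho\le M\lambda$ for all $t\ge0$. Repeating it
with $\lambda/2,\lambda/4,\dots$ then gives
\[
\rho(z(t))\le 2^{-j}M\lambda\quad\text{for all }
t\ge t_j:=\tau\lambda^{-\kappa}\sum_{0\le i<j}2^{i\kappa},\qquad j\ge0 .
\]
This is asymptotic stability. If $\kappa<0$, every $t_j$ is less than
$\tau\lambda^{|\kappa|}/(1-2^\kappa)$. Hence $z$ vanishes from that time on,
and that time tends to $0$ with $\lambda$.
\end{proof}

The following consequence is well known (see \cite{BB}).

\begin{corollary}\label{cor-hom}
Let $F$ be continuous and homogeneous of degree $\kappa$, and let $0$ be
asymptotically stable. Then the solutions with $\rho(z(0))\le1$ are uniformly
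bounded on $[0,+\infty)$ and tend uniformly to $0$. If $\kappa<0$, the origin
is small-time stable.
\end{corollary}

\begin{proof}
By \eqref{rescale} with one small $\lambda$, these solutions are rescalings of
solutions starting near $0$. This gives the first assertion, hence
\eqref{half} for some $\tau$ and $M$, and Lemma~\ref{lem-half} applies.
\end{proof}

\subsection{Homogeneous cascaded systems}

Let $z=(x,y)\in\R^n\times\R$ have weight $(r_1,\dots,r_{n+1})$, and let
$\kappa\in\R$. We study
\begin{equation}\label{cascade}
\dot x=f(x,y),\qquad \dot y=-k\,g(x,y),
\end{equation}
where $f$ and $g$ are continuous and $f(0,0)=0$. The maps $f^\lambda$ are
defined as in \eqref{scaling}.

\begin{theorem}\label{th-cascade}
Assume that there are continuous maps $f^0:\R^{n+1}\to\R^n$ and
$\bar y:\R^n\to\R$ such that
\begin{enumerate}
\item[(a)] each $f^0_i$ is homogeneous of degree $r_i+\kappa$, and
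$f^\lambda\to f^0$ uniformly on compact sets as $\lambda\to0^+$;
\item[(b)] $\bar y$ is homogeneous of degree $r_{n+1}$, and $0$ is
asymptotically stable for
\begin{equation}\label{reduced}
\dot x=f^0(x,\bar y(x));
\end{equation}
\item[(c)] $g$ is homogeneous of degree $r_{n+1}+\kappa$, and
$(y-\bar y(x))\,g(x,y)>0$ whenever $y\ne\bar y(x)$.
\end{enumerate}
Then, for every large enough $k$, the origin is asymptotically stable for
\eqref{cascade}. It is small-time stable if moreover $\kappa<0$.
\end{theorem}

\begin{remark}
When $r_i+\kappa>0$ for all $i$, the choice
$g=\sg{\sg{y}{l}-\sg{\bar y(x)}{l}}{(r_{n+1}+\kappa)/(lr_{n+1})}$ gives
\cite[Theorem 3.2]{ACP} (take $f=f^0$) and \cite[Corollary 3.2]{ACP}. Here
$l>0$ is arbitrary, and $\sg{\bar y}{l}$ need not be of class $C^1$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th-cascade}]
By Corollary~\ref{cor-hom}, there are $R>1$ and $\tau>0$ such that every
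solution of \eqref{reduced} with $\rho(x(0))\le1$ satisfies
\begin{equation}\label{red-half}
\rho(x(t))<R \text{ for all } t\ge0,\qquad
\rho\big(x(\tau),\bar y(x(\tau))\big)<1/2 .
\end{equation}
Let
\[
Y:=1+\max_{\rho(x)\le R}|\bar y(x)|,\qquad
B:=\{(x,y):\ \rho(x)\le R,\ |y|\le Y\},\qquad M:=\max_B\rho .
\]
By (a), there is $L$ such that $|f^\lambda|\le L$ on $B$ for all small
$\lambda$; we only consider such $\lambda$. The rescaled system is
\begin{equation}\label{cascade-l}
\dot x=f^\lambda(x,y),\qquad \dot y=-k\,g(x,y).
\end{equation}
By Lemma~\ref{lem-half}, it suffices to find $N$ such that, for $k\ge N$ and
$\lambda\le1/N$, its solutions with $\rho(z(0))\le1$ satisfy \eqref{half}.

For such a solution, let $\theta$ be the first time in $[0,\tau]$ at which
$\rho(x)=R$, with $\theta:=\tau$ if there is none. By (c), $y\dot y<0$ when
$\rho(x)\le R$ and $|y|\ge Y$. So, on $[0,\theta]$, $z$ stays in $B$ and $x$ is
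$L$-Lipschitz.

\emph{Step 1: $y$ follows $\bar y(x)$.} Let $\varepsilon>0$. We claim that, for
$k$ larger than a constant independent of $\lambda$ and of the solution,
\begin{equation}\label{track}
|y(t)-\bar y(x(t))|\le2\varepsilon\qquad\text{for }\varepsilon\le t\le\theta .
\end{equation}
Since $\bar y$ is uniformly continuous on $\{\rho\le R\}$, there is
$h\in(0,\varepsilon]$, the same for all solutions, such that
$\bar y(x(\cdot))$ varies by at most $\varepsilon$ on any subinterval of
$[0,\theta]$ of length $h$. By (c), there is $\gamma>0$ such that
$|g|\ge\gamma$ on the compact set $B\cap\{|y-\bar y(x)|\ge\varepsilon\}$.

Suppose that $y(t)>b:=\bar y(x(t))+2\varepsilon$ for some
$t\in[\varepsilon,\theta]$. At every $s\in[t-h,t]$ where $y(s)\ge b$, we have
$y(s)-\bar y(x(s))\ge\varepsilon$, hence $\dot y(s)\le-k\gamma$. So $y$ cannot
cross the level $b$ upwards in this interval, and therefore $y>b$ on all of it.
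It follows that
\[
2Y\ge y(t-h)-y(t)\ge k\gamma h,
\]
which is false for $k>2Y/(\gamma h)$. The case
$y(t)<\bar y(x(t))-2\varepsilon$ is symmetric. This proves \eqref{track}.

\emph{Step 2: passage to the limit.} If no $N$ works, there are
$k_j\to+\infty$, $\lambda_j\to0$ and solutions $z_j=(x_j,y_j)$ of
\eqref{cascade-l} with $\rho(z_j(0))\le1$ which violate \eqref{half}. Let
$\theta_j$ be the corresponding times, and freeze $x_j$ after $\theta_j$. By the
Arzel\`a--Ascoli theorem, along a subsequence, $\theta_j\to\theta_*$ and
$x_j\to x$ uniformly on $[0,\tau]$. By \eqref{track}, $y_j(s)\to\bar y(x(s))$
for $0<s<\theta_*$. By (a) and dominated convergence in
\[
x_j(t)=x_j(0)+\int_0^tf^{\lambda_j}(x_j(s),y_j(s))\,ds,\qquad t<\theta_*,
\]
the limit $x$ solves \eqref{reduced} on $[0,\theta_*]$, and $\rho(x(0))\le1$.

By \eqref{red-half}, $\rho(x_j(\theta_j))\to\rho(x(\theta_*))<R$. Thus, for
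large $j$, $\theta_j=\tau$ and $\rho(z_j)\le M$ on $[0,\tau]$. Now
\eqref{track} at $t=\tau$ gives $z_j(\tau)\to(x(\tau),\bar y(x(\tau)))$, so
$\rho(z_j(\tau))<1/2$ for large $j$, again by \eqref{red-half}. Hence $z_j$
satisfies \eqref{half}, a contradiction.
\end{proof}

\subsection{The double integrator}

The slider only requires the case $\nu=0$ of the next theorem. We use the
convention $|x|^0=1$.

\begin{theorem}\label{th-planar}
Let $0\le\nu<1$, $a>0$ and $\alpha>0$. Let $g\in C^0(\R^2,\R)$ be strictly
increasing in $y$, with $g(x,0)=a\sg{x}{\alpha}$. Then $0$ is asymptotically
stable for
\[
\dot x=|x|^\nu y,\qquad \dot y=-g(x,y).
\]
It is small-time stable if this field is homogeneous of negative degree.
\end{theorem}

\begin{proof}
Along a solution, the energy
\[
E:=\frac{y^2}{2}+\frac{a\,|x|^{\alpha+1-\nu}}{\alpha+1-\nu}
\qquad\text{satisfies}\qquad
\dot E=-y\,\big(g(x,y)-g(x,0)\big)\le0 .
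\]
This is a direct computation if $\nu=0$ or $x\ne0$. It also holds at a time
$t_0$ where $x=0$. Indeed, the derivative of $|x|^{1-\nu}$ is bounded by $|y|$
wherever $x\neq0$, so $|x(t)|^{1-\nu}=O(|t-t_0|)$ and the second term of $E$ is
$o(|t-t_0|)$. Thus $0$ is stable, and solutions exist for all $t\ge0$.

If $E$ is constant on $[0,1]$, then $y\equiv0$, so $g(x,0)\equiv0$ and
$x\equiv0$ there. Let $\varepsilon\in(0,1)$. By Lemma~\ref{lem-compact}(a), the
solutions on $[0,1]$ with initial energy in $[\varepsilon,1]$ form a compact
set. Each of them loses energy, so they all lose at least some $\delta>0$.
Hence every solution with initial energy at most $1$ satisfies $E<\varepsilon$
after the time $1+1/\delta$. The last assertion follows from
Corollary~\ref{cor-hom}.
\end{proof}

\begin{remark}
The feedback laws of \cite[Theorems 3.4--3.7]{ACP} are all of this form. They
therefore work for all positive gains.
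\end{remark}

\subsection{Periodic feedback laws with two phases}

\begin{definition}\label{def-2T}
Let $T>0$. A \emph{two-phase law} is a $T$-periodic feedback law $u(t,x)$ equal
to $u^1(x)$ on $[0,T/2]$ (phase 1) and to $u^2(x)$ on $(T/2,T)$ (phase 2), where
$u^1$ and $u^2$ are continuous and vanish at $0$. It \emph{stabilizes the
system in time $2T$} if there is $\epsilon>0$ such that, for every $s\in\R$,
the closed-loop solutions satisfy
\begin{gather}
x(s)=0\ \Longrightarrow\ x(t)=0\ \text{ for all } t\ge s,\label{stay}\\
|x(s)|\le\epsilon\ \Longrightarrow\ x(t)=0\ \text{ for all } t\ge s+2T.\label{reach}
\end{gather}
\end{definition}

If such a law exists for every $T$, the system is locally stabilizable in small
time in the sense of \cite[Definition 3.6]{ACP}: for a prescribed time $T$, use
the law of period $T/2$.

\begin{lemma}\label{lem-phases}
Consider a continuous control system $\dot x=f(x,u)$ with $f(0,0)=0$ and a
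two-phase law. Assume that the state splits as $x=(p,q)$ in such a way that
\begin{enumerate}
\item[(i)] in phase 1, $q$ obeys an autonomous equation for which $0$ is
small-time stable; in phase 2, $q$ remains zero once it is zero;
\item[(ii)] along solutions with $q\equiv0$: in phase 1, $p$ remains zero once
it is zero; in phase 2, $p$ obeys an autonomous equation for which $0$ is
small-time stable.
\end{enumerate}
Then the law stabilizes the system in time $2T$.
\end{lemma}

\begin{proof}
In each phase, no solution leaves $0$. This gives \eqref{stay}. Let $\delta>0$.
The interval $[s,s+2T]$ splits into at most five intervals, each within a single
phase. Applying Lemma~\ref{lem-compact}(b) on each of them, we get
$\epsilon>0$, independent of $s$, such that $|x(s)|\le\epsilon$ implies
$|x|\le\delta$ on $[s,s+2T]$. This interval contains a full period
$[jT,(j+1)T]$. If $\delta$ is small enough, then $q=0$ on $[jT+T/2,(j+1)T]$ by
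(i), and so $p((j+1)T)=0$ by (ii). Now \eqref{reach} follows from \eqref{stay}.
\end{proof}

\section{Small-time stabilization of the unicycle robot}\label{sec-unicycle}

Let $\nu\in(0,1)$, $\kappa_1\in(-1,0)$, $-(1-\nu)/2<\kappa_2<0$ and
$l,k_1,k_2>0$. Put $\sigma:=1+\kappa_2-\nu$, so that $\sigma+\kappa_2>0$, and
\[
\bar x_3:=-k_2\sg{x_2}{\sigma},\qquad
g(x_2,x_3):=\sg{\sg{x_3}{l}-\sg{\bar x_3}{l}}{(\sigma+\kappa_2)/(l\sigma)} .
\]

\begin{theorem}\label{th-unicycle}
For every $T>0$, the two-phase law
\[
u^1:=\big(|x_2|^\nu,\,-k_3\,g(x_2,x_3)\big),\qquad
u^2:=\big(-k_1\sg{x_1}{1+\kappa_1},\,0\big)
\]
stabilizes \eqref{unicycle} in time $2T$. This holds for every $k_3>0$ for the
quadratic approximation, and for every large enough $k_3$ for the exact model.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem-phases} with $p=x_1$ and $q=(x_2,x_3)$. In phase 1,
\[
\dot x_2=|x_2|^\nu S(x_3),\qquad \dot x_3=-k_3\,g(x_2,x_3).
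\]
For $S(s)=s$, this field is homogeneous of degree $\kappa_2$ for the weight
$(1,\sigma)$, and $0$ is small-time stable by Theorem~\ref{th-planar} with
$\alpha=\sigma+\kappa_2$. For $S=\sin$, we use Theorem~\ref{th-cascade} with
$f^0=|x_2|^\nu x_3$ and $\bar y=\bar x_3$. Assumption (a) follows from
\eqref{CS}, and \eqref{reduced} reads $\dot x_2=-k_2\sg{x_2}{1+\kappa_2}$.

In phase 2, $x_3$ is constant, and so is $x_2$ if $x_3=0$. When $q\equiv0$, we
have $\dot x_1=0$ in phase 1 and $\dot x_1=-k_1\sg{x_1}{1+\kappa_1}$ in phase 2.
For the last equation $0$ is small-time stable by Corollary~\ref{cor-hom}.
\end{proof}

\begin{remark}\label{rem-2T}
Theorems 4.1 and 4.2 of \cite{ACP} are printed with $s+T$ in \eqref{reach},
which is not true for this law. The solution starting from $(0,\epsilon,0)$ at
$s=T/2$ does not move until time $T$, and then $x_1(3T/2)>0$ for small
$\epsilon>0$. As noted after Definition~\ref{def-2T}, small-time
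stabilizability is not affected.
\end{remark}

\section{Small-time stabilization of the slider}\label{sec-slider}

Let
\begin{equation}\label{param}
\kappa_1\in(-1/2,0),\qquad \mu\in(0,1),\qquad
-\frac{1-\mu}{2(2-\mu)}<\kappa_2<0 .
\end{equation}
We set
\[
r_3:=1,\quad r_4:=1+\kappa_2,\quad r_5:=(1-\mu)(1+2\kappa_2),\quad
r_6:=r_5+\kappa_2,\quad r_7:=r_6+\kappa_2,\quad m:=\mu(1+2\kappa_2).
\]
The lower bound on $\kappa_2$ is equivalent to $r_7>0$, and it makes all these
numbers positive. Note that
\begin{equation}\label{balance}
m+r_5=1+2\kappa_2=r_4+\kappa_2 .
\end{equation}
Starting from $\bar x_3:=0$, define for $i=3,4,5,6$
\[
\xi_i:=\sg{x_i}{1/r_i}-\sg{\bar x_i}{1/r_i},\qquad
\bar x_{i+1}:=-k_i\sg{\xi_i}{r_{i+1}} .
\]
For the weight $(r_3,\dots,r_6)$, the continuous function $\bar x_i$ is
homogeneous of degree $r_i$ and depends only on $x_3,\dots,x_{i-1}$. The
function $\xi_i$ is homogeneous of degree $1$ and has the sign of
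$x_i-\bar x_i$.

\begin{theorem}\label{th-slider}
Assume \eqref{param}, and let $k_1,k_2,k_3,k_4>0$. There is $K_5>0$ such that,
for every $k_5\ge K_5$, there is $K_6>0$ with the following property. For every
$k_6\ge K_6$ and every $T>0$, the two-phase law
\[
u^1:=\big(|\xi_4|^m,\ -k_6\sg{\xi_6}{r_7}\big),\qquad
u^2:=\Big(-k_1\sg{x_1}{1+2\kappa_1}
          -k_2\sg{x_2}{\frac{1+2\kappa_1}{1+\kappa_1}},\ 0\Big)
\]
stabilizes in time $2T$ both the exact model \eqref{slider} and its quadratic
approximation. In particular, the slider is locally stabilizable in small time
by explicit periodic feedback laws which are continuous in the state and
piecewise stationary in time.
\end{theorem}

\begin{remark}\label{rem-exponent}
This is \cite[Theorem 5.1]{ACP}, without the assumption
$k_4>2^{-2\kappa_2}k_3^{1/(1+\kappa_2)}$ and with one misprint corrected. In
\cite{ACP} the exponent of $|\xi_4|$ is printed as $\mu r_5$. Then $u_1x_5$ has
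degree $(1-\mu^2)(1+2\kappa_2)$, whereas the proof given there asserts and uses
that it has degree $1+2\kappa_2$, which is \eqref{balance}. One may restore this
identity by changing the exponent to $m$, as above. One may also keep the
exponent $\mu r_5$ and define $r_5:=(1+2\kappa_2)/(1+\mu)$. This second reading
is Theorem~\ref{th-slider} with $\mu/(1+\mu)$ in place of $\mu$, and
\eqref{param} still holds because $r_7$ increases. Both readings are thus
proved. We make no claim about the uncorrected exponents, which the argument of
\cite{ACP} does not cover either.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th-slider}]
We apply Lemma~\ref{lem-phases} with $p=(x_1,x_2)$ and $q=(x_3,x_4,x_5,x_6)$.
In phase 1,
\begin{equation}\label{phase1}
\dot x_3=x_4,\quad \dot x_4=|\xi_4|^mS(x_5),\quad \dot x_5=x_6,\quad
\dot x_6=-k_6\sg{\xi_6}{r_7}.
\end{equation}
Replacing $S(x_5)$ by $\bar x_5$ in the first two equations and using
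\eqref{balance}, we get
\begin{equation}\label{dim2}
\dot x_3=x_4,\qquad
\dot x_4=-k_4\sg{\sg{x_4}{1/r_4}+k_3^{1/r_4}x_3}{1+2\kappa_2}.
\end{equation}
The origin is asymptotically stable for \eqref{dim2} by
Theorem~\ref{th-planar}, with $\nu=0$ and $\alpha=1+2\kappa_2$.

We now use Theorem~\ref{th-cascade} twice, with $\kappa=\kappa_2$. First take
\[
x=(x_3,x_4),\quad y=x_5,\quad f=f^0=(x_4,\,|\xi_4|^mx_5),\quad
\bar y=\bar x_5,\quad g=\sg{\xi_5}{r_6}.
\]
Assumption (a) follows from \eqref{balance}, system \eqref{reduced} is
\eqref{dim2}, and (c) holds since $r_6=r_5+\kappa_2$. So there is $K_5$ such
that, for $k_5\ge K_5$, the origin is asymptotically stable for
\begin{equation}\label{dim3}
\dot x_3=x_4,\qquad \dot x_4=|\xi_4|^mx_5,\qquad \dot x_5=\bar x_6 .
\end{equation}
Fix such a $k_5$ and take
\[
x=(x_3,x_4,x_5),\quad y=x_6,\quad f=(x_4,\,|\xi_4|^mS(x_5),\,x_6),\quad
\bar y=\bar x_6,\quad g=\sg{\xi_6}{r_7}.
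\]
By \eqref{balance} and \eqref{CS},
\[
f^\lambda=\big(x_4,\ |\xi_4|^m\lambda^{-r_5}S(\lambda^{r_5}x_5),\ x_6\big)
\ \longrightarrow\ f^0=(x_4,\,|\xi_4|^mx_5,\,x_6)
\]
uniformly on compact sets. System \eqref{reduced} is \eqref{dim3}, and (c) holds
since $r_7=r_6+\kappa_2$. So there is $K_6$ such that, for $k_6\ge K_6$ and for
both choices of $S$, the origin is small-time stable for \eqref{phase1}. In
phase 2, $u_2=0$. If $q$ vanishes at some time, then $x_6$, $x_5$, $x_4$ and
$x_3$ are seen in turn to remain zero. This proves (i).

Assume now that $q\equiv0$. In phase 1, $u_1=0$, so $\dot x_1=x_2$ and
$\dot x_2=0$, and $p$ cannot leave $0$. In phase 2,
\[
\dot x_1=x_2,\qquad
\dot x_2=-k_1\sg{x_1}{1+2\kappa_1}-k_2\sg{x_2}{\frac{1+2\kappa_1}{1+\kappa_1}} .
\]
This field is homogeneous of degree $\kappa_1<0$ for the weight
$(1,1+\kappa_1)$, so $0$ is small-time stable by Theorem~\ref{th-planar}. This
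proves (ii), and the theorem.
\end{proof}

\section*{Conclusion}

The local small-time stabilization of the slider follows from one energy
identity and one high-gain limit, each used twice. Only the continuity, the
homogeneity and the sign of the feedback laws enter the backstepping argument.
As in \cite{ACP}, the thresholds $K_5$ and $K_6$ are not explicit. Unlike the
proof of \cite{ACP}, ours does not produce a Lyapunov function for the cascade.

\appendix[A compactness lemma]
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\begin{lemma}\label{lem-compact}
Let $F\in C^0(\R^d,\R^d)$ and $b>0$.
\begin{enumerate}
\item[(a)] The solutions of $\dot z=F(z)$ on $[0,b]$ with values in a given
compact set form a compact subset of $C^0([0,b],\R^d)$.
\item[(b)] Assume that no solution leaves $0$ in forward time. Then, for every
$\delta>0$, the solutions with $|z(0)|$ small enough satisfy $|z|<\delta$ on
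$[0,b]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The solutions in (a) have a common Lipschitz constant, and the integral form of
the equation passes to uniform limits. So (a) follows from the
Arzel\`a--Ascoli theorem. If (b) fails, there are solutions $z_j$ with
$z_j(0)\to0$ which first reach $|z|=\delta$ at times $t_j\le b$. Freeze $z_j$
after $t_j$. Along a subsequence, $t_j\to t_*$, and $z_j$ converges uniformly to
a function $z$ which solves the equation on $[0,t_*]$. Then $z(0)=0$ and
$|z(t_*)|=\delta$, a contradiction.
\end{proof}

\end{document}
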